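\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Piv}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Loss systems beyond product form:\\
Burke's theorem as an inequality for monotone networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exponential queue which is frozen by an interacting environment, for
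example by an inventory with lost sales, has a product form equilibrium.
A finite waiting room or non-exponential service in general destroys this
property. We show that a one-sided version survives in a large class of
networks whose equilibrium is unknown.

We consider ergodic networks with a Poisson source in which every customer
passes every station once, the service requests are independent with
increasing failure rate average (IFRA), and no station is slowed down by the
progress of another. Finite buffers, blocking, forks, joins and monotone state
dependent rates are allowed. Our main theorem couples the time-stationary
network with the network seen from a typical service completion so that their
counting processes differ by at most one, at all stations and at all times.
Consequently the number of completions at any station in any time interval is
smaller in convex order than a Poisson variable with the same mean, and the
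arrival theorem holds as a stochastic inequality.

Suppose such a network is frozen by an inventory under $(r,Q)$ policy with
$r<Q$, or under base stock policy with a single supplier. Then the product form
formula, evaluated at the throughput of the isolated network, is an upper bound
for the stock-out probability. For saturated lines of IFRA machines with finite
buffers and blocking before service, aggregation into two exponential machines
gives a lower bound for the throughput.
\end{abstract}

\tableofcontents

\section{Introduction}

Integrated models of production and inventory owe much of their tractability to
one decoupling property. Let an exponential single server queue be frozen,
together with its Poisson arrival stream, whenever an attached inventory is
depleted. Then queue length and stock are independent in equilibrium, and the
stock is distributed as if it faced the Poisson stream directly \cite{SSDKS}.
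Krenzler and Daduna \cite{KD} showed that the inventory may be replaced by a
general environment which jumps at departures and blocks the queue on a set
$K_B$ of its states. They also located the limits of this property, and two of
their examples lead to our question.\medskip

\textbf{Introductory example (i): Finite waiting room, constant service times.}
With a finite waiting room the product form is impossible as soon as a departure
can deplete the inventory \cite[Section 2.3]{KD}. With constant service times it
can fail even at departure instants \cite[Section 5.2]{KD}.\medskip

\textbf{Introductory example (ii): Production lines with finite buffers.}
Two exponential stations have a product form if a full buffer freezes everything
upstream \cite[Section 3.4]{KD}. For longer lines with ordinary blocking there is
no such formula, and one works with decomposition and aggregation heuristics
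\cite{DG,dK}.\medskip

In both situations Burke's theorem \cite{Burke} is lost: the stream which leaves
the production unit is no longer Poisson. The obvious approximation is to
determine the throughput $\gamma$ of the unit and to proceed as if its output were
a Poisson-$\gamma$ stream. We ask whether the error has a sign.

We answer this for \emph{monotone networks} (Section~\ref{s:model}). These have a
possibly state dependent Poisson source and independent IFRA service requests,
every customer passes every station once, and a completion at one station never
lowers the speed of another. IFRA distributions include the exponential, Erlang,
uniform and deterministic ones. Our main result, Theorem~\ref{t:main}, says that
in an ergodic monotone network the time-stationary version and the version seen
from a typical completion can be coupled so that their completion times
\emph{interlace}, at all stations simultaneously. The proof
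(Section~\ref{s:proof}) uses neither reversibility nor any formula for the
equilibrium. It rests on a measure preserving rearrangement of the events which
drive the network.

In Section~\ref{s:poisson} we deduce that every stationary flow in such a network
is less variable than a Poisson stream, in convex order and over every time
interval. Equality holds in Burke's case. In Section~\ref{s:appl} we return to the
examples. The product form value bounds the stock-out probability from above
under $(r,Q)$ policy with $r<Q$ and under base stock policy with a single
supplier (Theorem~\ref{t:inv}). Aggregation into two exponential machines bounds
the throughput of a saturated IFRA line with blocking before service from below
(Theorem~\ref{t:line}). Section~\ref{s:lemmata} contains auxiliary results. We make
no claim about random routing or about general environments, and $(r,S)$ policies
with $r>0$ are not covered.\medskip

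\textbf{Related work:} The product form under $(r,Q)$ policy with general lead
times is due to Saffari, Asmussen and Haji \cite{SAH}. The device of deleting the
blocked periods from the time axis is taken from there and from \cite{KD}. Otten,
Krenzler, Daduna and Kruse \cite{OKDK} bound throughputs of non-separable systems
by those of separable ones. In their examples the queue is exponential and
separability fails because the environment depends on the queue length.

Inequalities between customer averages and time averages are classical for a
single queue whose input is \emph{assumed} to have an ageing property
\cite{MW,KS}. Here such a property is proved for the internal flows of a network,
which in general are not renewal processes. The convex comparisons of Baccelli and
Liu \cite{BL} concern completion times measured from a fixed start, whereas we need
differences of completion times in equilibrium. Hendricks \cite{Hen} computed
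output characteristics of exponential lines with finite buffers, and Nazarathy and
Weiss \cite{NW} the asymptotic output variance of finite birth-death queues. For two
stations with unlimited buffers and constant service at the first, mean downstream
delays are compared in \cite{Niu} and in the recent proof of Niu's conjecture
\cite{CHW}. We have not found the interlacing property, or the convex order for
networks with blocking, in the literature.

Several ideas in the proofs have predecessors. The rearrangement was suggested by
the cancellation between two paths in Gu and Quastel's proof of the invariance of
Brownian motion for the KPZ equation \cite{GQ}. As a sweep of conditional
transpositions it resembles Sch\"utzenberger's promotion \cite{Sta}. The
approximation of IFRA distributions is due to Birnbaum, Esary and Marshall
\cite{BEM}. The step from a Palm inequality to convex order is an argument of
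Stein type, compare \cite{DLU}.

\paragraph*{Notations and conventions:}
\begin{itemize}
\item $\e=(1,\dots,1)$, vectors are compared coordinatewise, and
$x^{\pm}=\max(\pm x,0)$. Increasing means non-decreasing. Paths are right
continuous.
\item $U\le_{st}V$, resp.\ $U\le_{cx}V$, means $Ef(U)\le Ef(V)$ for all increasing,
resp.\ convex, $f$ for which the expectations exist.
\item A distribution $B$ on $(0,\infty)$ is IFRA if $-t^{-1}\log(1-B(t))$ is
increasing, the value $\infty$ being allowed. A variable $U\ge0$ is NBUE if
$E(U-t)^+\le EU\cdot P(U>t)$ for all $t\ge0$.
\end{itemize}

\part{Flows in monotone networks}

\section{The model and the interlacing theorem}\label{s:model}

\subsection{Monotone networks}

The set of stations is $J=\{0,1,\dots,M\}$, $M\ge1$, and station $0$ is the source.
$N_j(t)$ is the number of services which station $j$ has completed up to time $t$,
so that $N_0$ counts the admitted customers. We start from $N(0)=0$. The service
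requests $\sigma_{j,k}$, $j\in J$, $k\ge1$, are independent, and $\sigma_{j,k}$ has
distribution $B_j$. At time $t$ station $j$ works on its request number $N_j(t)+1$
with speed $s_j(N(t))$, where $s_j:\Z^J\to[0,1]$. We call $n\in\Z^J$ \emph{empty} if
$n\in\Z\e$. We call it \emph{reachable} if it is obtained from $0$ by repeatedly adding
$1$ to a coordinate whose speed is positive.

\begin{defn}\label{d:net}
The system is a \emph{monotone network} if the following conditions hold.
\begin{itemize}
\item[(M1)] $s_j(n+\e)=s_j(n)$, and $s_j(n)\le s_j(n')$ whenever $n\le n'$ and $n_j=n'_j$.
\item[(M2)] $B_0$ is exponential with rate $\lambda$, and $B_1,\dots,B_M$ are IFRA.
\item[(M3)] $s_0(0)>0$, and $s_j(0)=0$ for $j\ne0$. In every reachable non-empty state
some station $j\neq0$ has positive speed.
\end{itemize}
It is \emph{ergodic} if the time of the first return to an empty state has finite mean.
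\end{defn}

If $j\ne0$ and $n_j=\max_i n_i$, then $s_j(n)\le s_j(n_j\e)=0$. Hence $N_j\le N_0$, and
no station $j\ne0$ works on a request before the corresponding customer is admitted.
The network therefore regenerates whenever it becomes empty. In the ergodic case
all $N_j(t)/t$ converge to the same constant $\gamma\in(0,\lambda]$, the
\emph{throughput}.

A monotone network with finitely many reachable states modulo $\e$ is ergodic.
Indeed, the residual part of an IFRA request is stochastically smaller than a new
request. By (M3) there are thus $t_0,p>0$ such that, whatever the past, the network
is empty within time $t_0$ with probability at least $p$.

\begin{example}[Single queue]\label{x:single}
Let $M=1$ and $L=(n_0-n_1)^+$. Put $s_0=\lambda(L)/\lambda(0)$ with decreasing arrival
rates $\lambda(\cdot)$, $\lambda(0)=\lambda$, and $s_1=c(L)$ with increasing speeds,
$c(0)=0<c(1)$. This covers $M/M/m$ and IFRA $M/G/1$ queues with balking and with
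finite or infinite waiting room.
\end{example}

\begin{example}[Lines]\label{x:line}
Let $1\le K_j\le\infty$ be the number of places at station $j+1$. Blocking before
service corresponds to
\[
s_j(n)=1_{[n_{j-1}>n_j]}\,1_{[n_j-n_{j+1}<K_j]},
\]
where the first factor is omitted for $j=0$ and the second for $j=M$. A station with
$m$ exponential servers is described by
$s_j(n)=\min(n_{j-1}-n_j,\,m,\,K_j-n_j+n_{j+1})^+/m$.
\end{example}

\begin{example}[Forks, joins, kanban loops]\label{x:fork}
Let $s_j(n)=\prod_{i\ne j}1_{[n_j<n_i+m_{ij}]}$ with $m_{ij}\in\{0,1,\dots,\infty\}$.
Assume that the arcs $i\to j$ with $m_{ij}=0$ form an acyclic graph in which $0$ is the
only vertex without incoming arc. Then (M3) holds: among the stations with the
smallest count, one which comes first in this graph has speed $1$.
\end{example}

\subsection{The time-stationary version and the Palm version}

Let $\Phi:\Z^J\to\Z$ be increasing with $\Phi(0)=0$ and $\Phi(n+\e)=\Phi(n)+1$. We call
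$D(t)=\Phi(N(t))$ a \emph{flow}. Examples are $D=N_j$, the output $\min(N_i,N_j)$ of a
join, and the output $\min_jN_j$ of the network. A flow has jumps of size one, it is at
most $N_0$, and it equals $N_0$ when the network is empty.

Put $N_*=D$ and $J^*=J\cup\{*\}$. We encode a path by its array of epochs $T$, and define
its \emph{view} from time $t$ by
\[
T_{j,k}=\inf\{t\ge0:N_j(t)\ge k\},\qquad
\vartheta_tT=\big(T_{j,D(t)+k}-t:\ j\in J^*,\,k\in\Z\big).
\]
We write $T_k$ for $T_{*,k}$. Arrays lie in the compact metrizable space
$\mathcal T=[-\infty,\infty]^{J^*\times\Z}$. A \emph{test function} is a continuous
function on $\mathcal T$ which depends on finitely many coordinates. For $h>0$ let
\begin{equation}\label{e:PP}
\bar{\mathsf P}_h(F)=\frac1h\,E\int_0^hF(\vartheta_tT)\,dt,\qquad
\hat{\mathsf P}_h(F)=\frac1h\,E\sum_{k=1}^{D(h)}F(\vartheta_{T_k}T).
\end{equation}
For an ergodic network the theory of regenerative processes \cite{Asm,Tho} gives
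\begin{equation}\label{e:limit}
\bar{\mathsf P}_h(F)\to EF(\bar T),\qquad \hat{\mathsf P}_h(F)\to\gamma\,EF(\hat T)
\qquad(h\to\infty)
\end{equation}
for all test functions. Here $\bar T$ is the array of the \emph{time-stationary version}
$(\bar N(t):t\in\R)$, and $\hat T$ is the array of its \emph{Palm version}
$(\hat N(t):t\in\R)$ with respect to the flow. The normalization is
\[
\bar D(0)=\hat D(0)=0,\qquad \bar T_0\le0<\bar T_1,\qquad \hat T_0=0 .
\]
The gaps $\hat\tau_k=\hat T_k-\hat T_{k-1}$ form a stationary sequence with mean
$1/\gamma$, and the inversion formula
$EF(\bar T)=\gamma E\int_0^{\hat\tau_1}F(\vartheta_u\hat T)\,du$ holds \cite{BB}.

By (M3) a regeneration cycle contains exactly one customer with positive probability.
So the number of customers per cycle is aperiodic, and the coupling theorem for
regenerative sequences \cite{Tho} yields the following property of the gaps
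$\tau_k=T_k-T_{k-1}$ of the network started empty.
\begin{itemize}
\item[(A)] The sequence $(\hat\tau_k)$ is mixing, and it can be constructed so that
$\hat\tau_k=\tau_k$ for all large $k$.
\end{itemize}

\begin{thm}[Interlacing]\label{t:main}
For every flow of an ergodic monotone network, the time-stationary version and the
Palm version can be constructed on one probability space so that almost surely
\begin{equation}\label{e:main}
\hat N(t)\le\bar N(t)\le\hat N(t)+\e\qquad\text{for all }t\in\R .
\end{equation}
In particular
\begin{equation}\label{e:inter}
\hat T_{k-1}\le\bar T_k\le\hat T_k\qquad\text{for all }k\in\Z .
\end{equation}
\end{thm}

We comment on the statement first and prove it in Section~\ref{s:proof}.

\begin{rem}
By \eqref{e:inter}, an observer at a point of the flow sees the other points at least as
far away as an observer at an arbitrary time does, in both directions. For a Poisson
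flow one can take $\bar T_k=\hat T_k$ for $k\ge1$ and $\bar T_k=\hat T_{k-1}$ for $k\le0$.
So the case of Burke's theorem is extremal.
\end{rem}

\begin{rem}
Neither ageing nor monotonicity can be dropped. For the departures of an ergodic
$M/G/1/\infty$ queue with service time $S$ and load $\rho$, the gap $\hat T_1$ is $S$ plus,
with probability $1-\rho$, an independent exponential idle time. This gives
\[
P(\bar T_1>t)-P(\hat T_1>t)=\lambda E(S-t)^+-\rho P(S>t),
\]
so \eqref{e:inter} forces $S$ to be NBUE. We do not know whether IFRA can be weakened.
In a birth-death queue with stationary distribution $\xi$, admitted customers see a
distribution proportional to $\lambda(n)\xi(n)$. By \eqref{e:main} with $D=N_0$ it has to be
stochastically smaller than $\xi$, which is false for increasing, non-constant
$\lambda(n)$.
\end{rem}

\section{Proof of the interlacing theorem}\label{s:proof}

Take the event which produces a point of the flow at time $t$, and move it backwards in
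time until it meets the event which made it possible. Leave it there, move the latter
event on, and so forth. In the end there is no point at $t$ but an additional arrival at
time $0$, which is forgotten in equilibrium. We show that this procedure preserves
measure and changes every count by at most one.

\subsection{Coherent requests and words}

A distribution $B_j$ is \emph{coherent} if it arises as follows. There is a finite set
$C_j$ of components with independent exponential lifetimes of rates $r_c$, and a family
$\mathcal F_j$ of subsets of $C_j$ which is closed under taking supersets, with
$C_j\in\mathcal F_j$ and $\emptyset\notin\mathcal F_j$. The request is finished as soon as
the set of expired components belongs to $\mathcal F_j$. In this subsection and the next
we assume (M1) and (M3), and that all $B_j$ are coherent. The sets $C_j$ are disjoint, and
the source has a single component of rate $\lambda$. Ergodicity is not assumed.

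A \emph{state} is a vector $x=((n_j,S_j):j\in J)$ with $n\in\Z^J$, $S_j\subseteq C_j$ and
$S_j\notin\mathcal F_j$. We put $\Phi(x)=\Phi(n)$, and $x+\e$ is obtained by replacing $n$
by $n+\e$. We write $x\le x'$ if for every $j$
\[
n_j<n'_j,\qquad\text{or}\qquad n_j=n'_j\ \text{ and }\ S_j\subseteq S'_j .
\]
The initial state $o$ has $n=0$ and all $S_j=\emptyset$.

A \emph{letter} is a pair $a=(c,u)$ of a component $c\in C_j$ and a number $u\in(0,1]$. It
is \emph{active} at $x$ if $u\le s_j(n)$. An inactive letter leaves $x$ unchanged. An active
letter replaces $(n_j,S_j)$ by $(n_j,S_j\cup\{c\})$ if $S_j\cup\{c\}\notin\mathcal F_j$.
Otherwise it \emph{completes} the request and replaces $(n_j,S_j)$ by $(n_j+1,\emptyset)$.
The result is denoted by $xa$, and words act from left to right. Let $\Lambda$ be the
finite measure on letters with $\Lambda(\{c\}\times du)=r_c\,du$. We obtain the network by
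applying to $o$ the letters of a Poisson process with intensity $dt\,\Lambda(da)$.

\begin{lem}\label{l:letters}
For all states $x,y$ and letters $a,b$:
\begin{itemize}
\item[(a)] $x\le xa\le x+\e$ and $(x+\e)a=xa+\e$. If $x\le y$, then $xa\le ya$.
\item[(b)] At least one of the relations $xa=xb$, \ $xba=xa$, \ $xab\le xba$ holds.
\end{itemize}
\end{lem}

\begin{proof}
\textbf{(a)} Only monotonicity needs an argument. Let $a$ belong to station $j$. If the
count of $j$ is smaller in $x$ than in $y$, then the $j$th coordinate of $xa$ is at most that
of $y$. If the counts are equal and $a$ is active at $x$, then $a$ is active at $y$ by (M1).
If moreover it completes the request in $x$, it does so in $y$.

\textbf{(b)} If $b$ is inactive at $x$, then $xba=xa$. If $a$ is inactive at $x$, then
$xab=xb\le xba$. Let both be active. If they belong to different stations, each stays
active after the other by (M1), and $xab=xba$. If they belong to the same station, we
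distinguish which of them completes the request when applied to $x$. If neither does,
$xab=xba$. If both do, $xa=xb$. If only $a$ does, $xba=xa$. If only $b$ does,
$xab=xb\le xba$.
\end{proof}

Fix a length $\ell\ge1$. By Lemma~\ref{l:letters}(a), deleting a letter from a word
$w=w_1\dots w_\ell$ lowers $\Phi(ow)$ by $0$ or $1$. Let $\Piv_m$ be the set of words for
which deleting the $m$th letter lowers it by $1$.

\begin{lem}\label{l:words}
There is a measurable map $\Psi:\Piv_\ell\to\Piv_1$ which carries the restriction of
$\Lambda^{\otimes\ell}$ to $\Piv_\ell$ onto its restriction to $\Piv_1$ and has the following
property. If $w'=\Psi w$, $x_m=ow_1\dots w_m$ and $y_m=ow'_1\dots w'_{m+1}$, then
\begin{equation}\label{e:words}
x_m\le y_m\le x_m+\e\quad(0\le m<\ell),\qquad x_\ell\le y_{\ell-1},\qquad
\Phi(x_\ell)=\Phi(y_{\ell-1}).
\end{equation}
\end{lem}

\begin{proof}
\textbf{(1) One step.} We define $\Psi_m:\Piv_{m+1}\to\Piv_m$. Write $w=\alpha ab\beta$,
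where the word $\alpha$ has length $m-1$, and put $x=o\alpha$ and $G(y)=\Phi(y\beta)$. The
function $G$ is increasing and integer valued with $G(y+\e)=G(y)+1$, and $w\in\Piv_{m+1}$
means $G(xab)>G(xa)$.

Call $(a,b)$ \emph{rigid} if $xa=xb$ or $xba=xa$. For a rigid pair $xb\le xa$. For any
other pair $xab\le xba$ by Lemma~\ref{l:letters}(b). Put
\[
\Psi_m(\alpha ab\beta)=\begin{cases}\alpha ab\beta&\text{if $(a,b)$ is rigid,}\\
\alpha ba\beta&\text{otherwise.}\end{cases}
\]
In the first case $G(xab)>G(xa)\ge G(xb)$, and in the second $G(xba)\ge G(xab)>G(xa)$. So
the image lies in $\Piv_m$.

\textbf{(2) $\Psi_m$ is injective.} Two words can have the same image only if they are
$\alpha ab\beta$ and $\alpha ba\beta$, both in $\Piv_{m+1}$, where $(a,b)$ is rigid and $(b,a)$
is not. Then $xa\ne xb$, hence $xba=xa$, and
\[
G(xab)>G(xa)=G(xba)>G(xb).
\]
This is impossible, because $xab\le(x+\e)b=xb+\e$.

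\textbf{(3) The measure.} $\Psi_m$ is injective and permutes coordinates on each of two
measurable pieces. It therefore preserves $\Lambda^{\otimes\ell}$ as a map onto its image. The
indicator of $\Piv_m$ is $\Phi(ow)-\Phi(ow^{(m)})$, where $w^{(m)}$ is $w$ without its $m$th
letter. The integral of this difference does not depend on $m$. So the image has full
measure in $\Piv_m$, and $\Psi=\Psi_1\circ\dots\circ\Psi_{\ell-1}$ transports the measure as
claimed.

\textbf{(4) The paths.} When $\Psi_m$ is applied, the first $m$ letters are still those of
$w$. Let $b_{m+1}$ be the letter in position $m+1$ at that moment, so that $b_\ell=w_\ell$, and
put $b_1=w'_1$. We show by induction that
\begin{equation}\label{e:inv}
x_mb_{m+1}\le y_m\le x_m+\e\qquad(0\le m<\ell).
\end{equation}
This is true for $y_0=ob_1$. Let $m\ge1$, $x=x_{m-1}$, $a=w_m$ and $b=b_{m+1}$, so that
$x_m=xa$. If $(a,b)$ is rigid, then $b_m=a$ and $w'_{m+1}=b$. Applying $b$ to
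$xa\le y_{m-1}\le x+\e$ gives
\[
xab\le y_m\le xb+\e\le xa+\e .
\]
Otherwise $b_m=b$ and $w'_{m+1}=a$. Applying $a$ to $xb\le y_{m-1}\le x+\e$ gives
\[
xab\le xba\le y_m\le xa+\e .
\]
This proves \eqref{e:inv}. For $m=\ell-1$ it reads $x_\ell\le y_{\ell-1}\le x_{\ell-1}+\e$. Since
$w\in\Piv_\ell$ means $\Phi(x_\ell)=\Phi(x_{\ell-1})+1$, all of \eqref{e:words} follows.
\end{proof}

\subsection{A coupling on a finite horizon}

Let $o^+$ be the state obtained from $o$ by one admission. The letters which change $o$ are
the active letters of the source. They have mass $\lambda_0=\lambda s_0(0)$ and lead to $o^+$.
Let $Z$ and $Z^+$ be the state processes started from $o$ and $o^+$ and driven by the same
Poisson process, and let $T^+$ be the array of $Z^+$. Then $Z\le Z^+\le Z+\e$, so that
$\eta(t)=\Phi(Z^+(t))-\Phi(Z(t))\in\{0,1\}$. Define a measure on $\mathcal T$ by
\[
\mathsf Q_h(F)=\frac{\lambda_0}h\,E\int_0^h\eta(t)\,F(\vartheta_tT^+)\,dt ,
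\]
and consider the closed set
\[
\mathcal I=\{(T,T')\in\mathcal T^2:\ T_{j,k-1}\le T'_{j,k}\le T_{j,k}
\text{ for all }j\in J^*,\,k\in\Z\}.
\]

\begin{prop}\label{p:finite}
For coherent requests and every $h>0$ there is a measure on $\mathcal I$ with marginals
$\hat{\mathsf P}_h$ and $\mathsf Q_h$.
\end{prop}

\begin{proof}
For the driving Poisson process $\omega$, the Mecke formula \cite[Theorem 4.1]{LP} states
\[
E\sum_{(t,a)\in\omega}f(t,a,\omega)=\int\!\!\int Ef(t,a,\omega+\delta_{(t,a)})\,\Lambda(da)\,dt
\qquad(f\ge0).
\]
Thus $\hat{\mathsf P}_h$ is obtained as follows. Choose $t$ uniformly in $(0,h)$ and add at time
$t$ a letter weighted by $\Lambda$. Restrict to the event that this letter raises $\Phi$, and take
the view from $t$.

Fix $t$, the times $t_1<\dots<t_{\ell-1}$ of $\omega$ in $(0,t)$, and the part of $\omega$ after
$t$. The letters at $t_1,\dots,t_{\ell-1},t$ form a word $w$. Its weight is
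$|\Lambda|^{1-\ell}\Lambda^{\otimes\ell}$ restricted to $\Piv_\ell$, where $|\Lambda|$ is the total
mass. Construct a second path from $w'=\Psi w$: apply $w'_1$ at time $0$, apply $w'_{m+1}$ at time
$t_m$, apply nothing at time $t$, and keep the letters after $t$.

By Lemma~\ref{l:words}, $w'$ has weight $|\Lambda|^{1-\ell}\Lambda^{\otimes\ell}$ restricted to
$\Piv_1$. This describes a letter at time $0$ weighted by $\Lambda$, followed by a copy of
$\omega$, restricted to the event that the first letter leads to $o^+$ and that $\eta(t)=1$. Hence
the view of the second path from $t$ has the measure $\mathsf Q_h$.

Call the two paths $X$ and $Y$. By \eqref{e:words} we have $X\le Y\le X+\e$ on $[0,t]$, and by
Lemma~\ref{l:letters}(a) this persists after $t$. Moreover $\Phi(X(t))=\Phi(Y(t))$, so both views use
the same shift of indices. The pair of views therefore lies in $\mathcal I$.
\end{proof}

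\subsection{Passage to equilibrium}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:ifra} there are coherent distributions $B_j^q$ which converge weakly to $B_j$ as
$q\to\infty$, with $B_0^q=B_0$. The approximating networks have the same speeds and are marked by
$q$. They need not be ergodic, and we use them only on finite horizons. Let $F$ be a test function
which depends on coordinates with $|k|\le l$.

\textbf{(1) Fixed horizon.} Realize all requests by quantile functions, so that they converge
almost surely. By Lemma~\ref{l:comp}(b) all epochs converge. Almost surely $h$ is not an epoch of
the limit, because the first admission time is exponential and merely shifts the later epochs. Also
$D^q(h)\le\max\{k:\sigma_{0,1}+\dots+\sigma_{0,k}\le h\}$, which is integrable. By dominated
convergence
\begin{equation}\label{e:fixed}
\bar{\mathsf P}^q_h(F)\to\bar{\mathsf P}_h(F),\qquad
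\hat{\mathsf P}^q_h(F)\to\hat{\mathsf P}_h(F)\qquad(q\to\infty).
\end{equation}

\textbf{(2) The additional customer is forgotten.} In the $q$th network let $\kappa$ be the first
time at which $Z$ and $Z^+$ are both empty. We claim that
\begin{equation}\label{e:tight}
\lim_{t\to\infty}\limsup_{q\to\infty}P^q(\kappa>t)=0 .
\end{equation}
Let $0=\zeta_0<\zeta_1<\dots$ be the times at which $Z$ enters an empty state, and suppose
$Z(\zeta_i)=o+k\e$. The source count of $Z^+(\zeta_i)$ is $k$ or $k+1$. In the first case $Z^+$ is
empty as well. In the second case $Z^+(\zeta_i)\ge o^++k\e$.

Let $s_{\min}$ be the smallest positive speed on $\{0,1\}^J$. If no source letter occurs, then by
(M3) the network started in $o^+$ is empty after time at most
$\sum_{j\ne0}\sigma^q_{j,1}/s_{\min}$. These variables are tight in $q$. So there is $p>0$, not
depending on $q$, such that this network empties before the first source letter with probability at
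least $p$. On the corresponding event after $\zeta_i$, monotonicity shows that $Z^+$ becomes empty
while $Z$ has not yet moved. The strong Markov property gives
\[
P^q(\kappa>t)\le(1-p)^i+P^q(\zeta_i>t).
\]
The state $k\e$ is visited if and only if $\max_{j\in J}T_{j,k}<T_{0,k+1}$, and a strict inequality
in the limit network persists for large $q$. Hence
$\limsup_qP^q(\zeta_i>t)\le P(\zeta_i\ge t)$, where the right side refers to the given ergodic
network. Letting $t\to\infty$ and then $i\to\infty$ proves \eqref{e:tight}.

\textbf{(3) Identification of $\mathsf Q$.} From time $\kappa$ on, $\eta$ is constant and $Z^+$
evolves as a new copy of the $q$th network, started empty and independent of $\eta(\kappa)$. Let $T'$
be the array of this copy and $\kappa'=\kappa+T'_{l+1}$. If $\kappa=\infty$, put $\eta(\kappa)=0$ and
$\kappa'=\infty$. For $t\ge\kappa'$ we have $F(\vartheta_tT^+)=F(\vartheta_{t-\kappa}T')$. Therefore
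\[
\Big|\int_0^h\eta(t)F(\vartheta_tT^+)\,dt-\eta(\kappa)\int_0^hF(\vartheta_tT')\,dt\Big|
\le2\|F\|_\infty\min(\kappa',h).
\]
With $\gamma_q=\lambda_0E^q\eta(\kappa)\le\lambda_0$ we obtain
\[
|\mathsf Q_h^q(F)-\gamma_q\bar{\mathsf P}^q_h(F)|
\le2\lambda_0\|F\|_\infty\,E^q\min(\kappa'/h,1).
\]
Since the epochs converge, \eqref{e:tight} holds for $\kappa'$ as well. Together with
\eqref{e:fixed} and \eqref{e:limit} this yields
\[
\lim_{h\to\infty}\limsup_{q\to\infty}
\Big(|\hat{\mathsf P}^q_h(F)-\gamma EF(\hat T)|+|\mathsf Q_h^q(F)-\gamma_qEF(\bar T)|\Big)=0 .
\]
The two measures have equal mass by Proposition~\ref{p:finite}. So $F=1$ shows $\gamma_q\to\gamma$.

\textbf{(4) Conclusion.} Using a countable dense set of test functions, choose a sequence of pairs
$(h,q)$ along which $\hat{\mathsf P}_h^q$ and $\mathsf Q_h^q$ converge weakly to $\gamma$ times the laws
of $\hat T$ and $\bar T$. The measures from Proposition~\ref{p:finite} have a limit point on the compact
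set $\mathcal I$. Divided by $\gamma$, it is a coupling with
$\hat T_{j,k-1}\le\bar T_{j,k}\le\hat T_{j,k}$ for all $j\in J^*$ and $k\in\Z$. These inequalities are
\eqref{e:main} and \eqref{e:inter}.
\end{proof}

\section{Comparison with the Poisson stream}\label{s:poisson}

In this section $D$ is a flow of an ergodic monotone network with throughput $\gamma$. The variables
$\Ex_1,\Ex_2,\dots$ are i.i.d.\ exponential with rate $\gamma$ and independent of everything else, and
$\Pi$ is the associated Poisson process. We call a function of $(\tau_1,\dots,\tau_l)\in[0,\infty)^l$
\emph{backward increasing} if it is an increasing function of the backward sums
$(\tau_l,\ \tau_l+\tau_{l-1},\ \dots,\ \tau_l+\dots+\tau_1)$.

\begin{prop}\label{p:replace}
Let $H:[0,\infty)^n\to\R$ be Lipschitz. Suppose that for each $l$ and all fixed
$\tau_{l+1},\dots,\tau_n$ the right derivative $\partial H/\partial\tau_l$ exists and is a backward
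increasing function of $(\tau_1,\dots,\tau_l)$. Then
\[
EH(\hat\tau_1,\dots,\hat\tau_n)\le EH(\Ex_1,\dots,\Ex_n).
\]
\end{prop}

\begin{proof}
For every bounded, measurable, backward increasing $g$ we have
\begin{equation}\label{e:stein}
\gamma\,E\int_0^{\hat\tau_l}g(\hat\tau_1,\dots,\hat\tau_{l-1},u)\,du
\le Eg(\hat\tau_1,\dots,\hat\tau_l).
\end{equation}
Indeed, by the inversion formula and the stationarity of the gaps, the left side is the mean of $g$ at
the backward sums $(-\bar T_0,\dots,-\bar T_{1-l})$. The right side is its mean at
$(-\hat T_{-1},\dots,-\hat T_{-l})$, and these vectors are ordered by \eqref{e:inter}.

We replace $\hat\tau_l$ by $\Ex_l$ for $l=n,n-1,\dots,1$. Suppressing $\tau_1,\dots,\tau_{l-1}$ in the
notation, put
\[
f(u)=EH(\tau_1,\dots,\tau_{l-1},u,\Ex_{l+1},\dots,\Ex_n),\qquad G(u)=Ef(u+\Ex_l).
\]
Then $g(u)=G'(u)=Ef'(u+\Ex_l)$ is bounded and backward increasing in $(\tau_1,\dots,\tau_{l-1},u)$, and
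$g=\gamma(G-f)$. Hence
\[
f(\hat\tau_l)-G(0)=\int_0^{\hat\tau_l}g(u)\,du-\frac1\gamma\,g(\hat\tau_l).
\]
Insert $\hat\tau_1,\dots,\hat\tau_{l-1}$. By \eqref{e:stein} the right side has mean at most $0$. So no
replacement lowers the expectation.
\end{proof}

\begin{thm}\label{t:burke}
Let $D$ be a flow of an ergodic monotone network with throughput $\gamma$.
\begin{itemize}
\item[(a)] \emph{(Burke inequality.)} The gap $\hat\tau_1$ is NBUE, and for all $r\ge1$ and $t>0$
\[
\hat T_r\le_{cx}\Ex_1+\dots+\Ex_r,\qquad \bar D(t)\le_{cx}\Pi(t).
\]
In particular $\Var\bar D(t)\le\gamma t$. Equality holds for all $t$ if and only if $\bar D$ is a Poisson
process.
\item[(b)] \emph{(Arrival inequality.)} Let $D=N_i$. Let $\bar L=\bar N_i(0)-\bar N_j(0)$ be the
stationary number of customers between the completions at $i$ and at $j$. Let
$\hat L=\hat N_i(0)-1-\hat N_j(0)$ be the number of others which a customer leaving $i$ finds there. Then
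$\hat L\le_{st}\bar L\le_{st}\hat L+1$.
\item[(c)] Let $D$ feed a further FCFS single server with unlimited waiting room and i.i.d.\ service
times $S_k$, independent of the network, with arbitrary distribution and $0<\rho=\gamma ES_1<1$. Its
stationary waiting time is stochastically at most that of the $M/G/1$ queue with arrival rate $\gamma$.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{(a)} Since $P(\bar T_1>t)=\gamma E(\hat\tau_1-t)^+$, the NBUE property follows from
$\bar T_1\le\hat T_1$. Proposition~\ref{p:replace} applies to $H=(t-\tau_1-\dots-\tau_r)^+$. As the means
agree, this gives the first convex order. Next, $(\bar D(t)-r)^+$ counts the points in $(0,t]$ which are
followed by at least $r$ further points in this interval. Hence
\begin{equation}\label{e:count}
E(\bar D(t)-r)^+=\gamma\int_0^tP(\hat T_r\le t-u)\,du=\gamma\,E(t-\hat T_r)^+,\qquad r=0,1,\dots
\end{equation}
The same identity holds for $\Pi$, and the second convex order follows.

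Summing \eqref{e:count} over $r\ge1$ gives
$\gamma t-\Var\bar D(t)=2\gamma\int_0^tE(\bar D(u)-\hat D(u))\,du$. If this vanishes for all $t$, then
$\bar T_k=\hat T_k$ for all $k\ge1$ in the coupling. For an event $A$ determined by
$\hat\tau_2,\hat\tau_3,\dots$ put $\varphi(x)=P(\hat\tau_1>x,\,A)$. The inversion formula now gives
$\varphi(x)=\gamma\int_x^\infty\varphi(u)\,du$, so $\varphi(x)=P(A)e^{-\gamma x}$. Thus the gaps are i.i.d.\
exponential. The converse is clear.

\textbf{(b)} This is \eqref{e:main} at $t=0$, because $\bar N_i(0)=\hat N_i(0)$.

\textbf{(c)} Number the service times backwards from the origin. By \eqref{e:inter} the waiting time $W$
and the time-stationary workload $V$ satisfy
\[
W=\sup_{k\ge1}(S_1+\dots+S_k+\hat T_{-k})^+\le\sup_{k\ge1}(S_1+\dots+S_k+\bar T_{1-k})^+=V .
\]
Tak\'acs' relation \cite[Chapter 3]{BB} states that $P(V>x)=\rho P(W+S^e>x)$ for $x\ge0$, where $S^e$ is
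independent of $W$ with density $P(S_1>x)/ES_1$. Hence $P(W>x)\le\rho P(W+S^e>x)$. Iteration bounds $W$
stochastically by the geometric sum of copies of $S^e$ in the Pollaczek--Khinchine formula.
\end{proof}

\part{Loss systems without product form}

\section{Applications}\label{s:appl}

\subsection{Inventory models}

We attach an inventory to an ergodic monotone network. Each point of a flow $D$ consumes one item. As in
\cite{KD}, a stock-out blocks the system completely: all stations pause and arriving customers are lost.
After deleting the blocked periods from the time axis we see the isolated network, with throughput
$\gamma$ and gaps $\tau_k$. We consider two policies, both started with full stock. All replenishment
times are independent of the network.
\begin{itemize}
\item \emph{$(r,Q)$ policy}, $0\le r<Q$: when the stock falls to $r$, $Q$ items are ordered. The lead times
are i.i.d.\ copies of a variable $L$ with finite mean.
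\item \emph{Base stock policy}, $b\ge1$: a single supplier produces items one by one as long as the stock
is below $b$. The production times are i.i.d.\ with finite mean.
\end{itemize}
Let $p$ be the long-run fraction of time without stock, so that the throughput of the integrated system is
$\gamma(1-p)$. Let $p_{PF}$ be this fraction when the $\tau_k$ are i.i.d.\ exponential with rate $\gamma$. By
Burke's theorem, $p_{PF}$ is the value for an ergodic $M/M/1/\infty$ queue with arrival rate $\gamma$. It is
the probability $\theta(K_B)$ of the product form models in \cite{SSDKS,SAH,KD}.

\begin{thm}\label{t:inv}
For every flow of an ergodic monotone network and for both policies, $p$ exists almost surely and
$p\le p_{PF}$. More explicitly:
\begin{itemize}
\item[(a)] Under $(r,Q)$ policy
\[
p=\frac{E(\bar D(L)-r)^+}{Q+E(\bar D(L)-r)^+}\le\frac{E(\Pi(L)-r)^+}{Q+E(\Pi(L)-r)^+}=p_{PF}.
\]
\item[(b)] Under base stock policy with exponential-$\nu$ production times
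$p\le\big(\sum_{k=0}^b(\nu/\gamma)^k\big)^{-1}$.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{$(r,Q)$ policy.} Since $r<Q$, at most one order is outstanding, and orders are placed at every
$Q$th point of the flow. An order placed at the $k$th point is followed by a blocked period of length
$(L-\tau_{k+1}-\dots-\tau_{k+r})^+$. By (A) the ergodic theorem applies along the multiples of $Q$. So the
average blocked time per order is $E(L-\hat T_r)^+$, and the average unblocked time per order is $Q/\gamma$.
Now use \eqref{e:count} and Theorem~\ref{t:burke}(a).

\textbf{Base stock policy.} Let $a_k$ be the time of the $k$th consumption, $d_k$ the time of the $k$th
delivery and $\sigma_k$ the $k$th production time. These satisfy the recursion \eqref{e:rec} with $K=b$. The
unblocked time up to $a_n$ is $\tau_1+\dots+\tau_n$. By (A) and Lemma~\ref{l:two}(a) we get
$1-p=1/(\gamma\,\chi(\hat\tau,\sigma))$, and Lemma~\ref{l:two}(c) gives $p\le p_{PF}$. With exponential gaps and
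production times the stock is a birth-death process, which yields the formula in (b).
\end{proof}

\begin{example}
Part (a) gives exact values in introductory example (i). Take $r=1$, $Q=2$ and exponential-$\nu$ lead times,
so that $E(\bar D(L)-1)^+=(\gamma/\nu)Ee^{-\nu\hat\tau_1}$. For an exponential server without waiting room, with
arrival and service rate $2$ and $\nu=1$, we find $\gamma=1$, $p=2/11$ and $p_{PF}=1/5$. For the $M/D/1/\infty$
queue with $\lambda=1$, service time $1/2$ and $\nu=3$, we find $Ee^{-\nu\hat\tau_1}=\frac58e^{-3/2}$, hence
$p\approx0.023$, while $p_{PF}=0.04$.
\end{example}

\subsection{Lines with finite intermediate buffers}

The throughput of an $M/M/1$ queue with arrival rate $x$, service rate $y$ and $K$ places in total is
\[
\psi_K(x,y)=x\,\frac{\sum_{i=0}^{K-1}(x/y)^i}{\sum_{i=0}^{K}(x/y)^i}.
\]
A \emph{saturated line} consists of single machines $1,\dots,M$ with finite capacities
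$K_1,\dots,K_{M-1}\ge1$ and blocking before service, as in Example~\ref{x:line}, where the first machine is
never starved. All processing times are independent, with distribution $B_j$ at machine $j$. The completion
times satisfy
\begin{equation}\label{e:line}
T_{j,k}=\max(T_{j,k-1},\,T_{j-1,k},\,T_{j+1,k-K_j})+\sigma_{j,k},
\end{equation}
where terms with an index out of range are $0$. Let $\gamma(i,j)$ be the throughput of the saturated line formed
by the machines $i,\dots,j$ alone.

\begin{thm}\label{t:line}
\begin{itemize}
\item[(a)] Take two independent ergodic monotone networks with throughputs $\gamma'$ and $\gamma''$. Connect
station $i$ of the first to station $j$ of the second by a buffer with $1\le K<\infty$ places, that is, multiply
$s_i$ by $1_{[n_i-n_j<K]}$ and $s_j$ by $1_{[n_i>n_j]}$. In the connected system, almost surely
\[
\liminf_{t\to\infty}N_j(t)/t\ge\psi_K(\gamma',\gamma'').
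\]
\item[(b)] For a saturated line with IFRA processing times and $1\le i<M$,
\[
\gamma(1,M)\ge\psi_{K_i}\big(\gamma(1,i),\,\gamma(i+1,M)\big).
\]
\end{itemize}
\end{thm}

\begin{proof}
\textbf{(a)} Multiply \emph{all} speeds of the first network by $1_{[n_i-n_j<K]}$ and all speeds of the second by
$1_{[n_i>n_j]}$. Then each network is a loss system whose environment consists of the buffer and the other
network. The connected system satisfies (M1), so by Lemma~\ref{l:comp}(a) the modified system is slower. In the
modified system the epochs of $N_i$ and $N_j$ satisfy \eqref{e:rec}, with the gaps of the two isolated networks as
input. By (A) and Lemma~\ref{l:two}, the reciprocal of its throughput is
\[
\chi(\hat\tau',\hat\tau'')\le\chi(\Ex',\hat\tau'')=\chi(\hat\tau'',\Ex')\le\chi(\Ex'',\Ex')
=\chi(\Ex',\Ex'')=1/\psi_K(\gamma',\gamma''),
\]
where $\Ex'$ and $\Ex''$ are independent i.i.d.\ exponential sequences with rates $\gamma'$ and $\gamma''$.

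\textbf{(b)} In front of each of the two sublines put a source of rate $\lambda$ with capacity $1$. This gives two
monotone networks, which are finite modulo $\e$ and hence ergodic. By \eqref{e:line} a completion time is the
length of a longest path in an acyclic graph, and a path uses each request at most once. So a source raises the
reciprocal throughput of its subline by an amount between $0$ and $1/\lambda$. Connect machines $i$ and $i+1$ as in
(a). The result is the original line with additional precedence constraints, so its throughput is at most
$\gamma(1,M)$. Apply (a) and let $\lambda\to\infty$.
\end{proof}

\begin{rem}
Part (b) is an equality for two exponential machines. Since $\psi_K$ is increasing, it can be iterated. If two
neighbouring machines are repeatedly replaced by one machine of rate $\psi_K(x,y)$, in any order and starting from
the rates $1/E\sigma_{j,1}$, the final rate is a lower bound for $\gamma(1,M)$.
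\end{rem}

\section{Useful lemmata}\label{s:lemmata}

The first lemma is a pathwise statement. All requests in it are positive, and their sum diverges at each station.

\begin{lem}\label{l:comp}
\begin{itemize}
\item[(a)] Let two systems have speeds $s_j\le s'_j$ and requests $\sigma_{j,k}\ge\sigma'_{j,k}$, and let the $s'_j$
satisfy (M1). Then $N(t)\le N'(t)$ for all $t$.
\item[(b)] Let the speeds satisfy (M1) and (M3). If $\sigma^q_{j,k}\to\sigma_{j,k}$ for all $j,k$, and
$\sigma^q_{0,k}=\sigma_{0,k}$, then $T^q_{j,k}\to T_{j,k}$ for every finite epoch $T_{j,k}$, $j\in J^*$.
\end{itemize}
\end{lem}

\begin{proof}
\textbf{(a)} Otherwise there is a first time $t$ with $N_j(t)=k>N'_j(t)$ for some $j$ and $k$. On $[T_{j,k-1},t)$ we have
$N\le N'$ and $N_j=N'_j=k-1$, hence $s_j(N)\le s'_j(N)\le s'_j(N')$. So by time $t$ the second system has worked at least
$\sigma_{j,k}\ge\sigma'_{j,k}$ on its $k$th request, a contradiction.

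\textbf{(b)} Fix $t$ and choose $k_0$ with $\sigma_{0,1}+\dots+\sigma_{0,k_0}>t$. Up to time $t$ only requests with index
at most $k_0$ are used, so we may assume that the others do not depend on $q$. Let $0<\varepsilon<1$. For large $q$ all
ratios $\sigma^q_{j,k}/\sigma_{j,k}$ then lie in $[1-\varepsilon,1+\varepsilon]$. Multiplying all requests by a constant
rescales time. So (a) gives $N(u/(1+\varepsilon))\le N^q(u)\le N(u/(1-\varepsilon))$ for $u\le t$, and the same holds for
the flow.
\end{proof}

\begin{lem}[\cite{BEM}]\label{l:ifra}
Every IFRA distribution is a weak limit of coherent distributions.
\end{lem}

\begin{proof}
Write $1-B(t)=e^{-t\varrho(t)}$ with $\varrho$ increasing. At its continuity points $\varrho$ is a limit of finite sums
$\sum_i\alpha_i1_{[t\ge t_i]}$ with $\alpha_i,t_i>0$. Such a sum corresponds to the variable $\min_i\max(t_i,U_i)$, with
independent exponential $U_i$ of rates $\alpha_i$. The constant $t_i$ is the limit in probability of the maximum of $q$
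independent exponential variables with rate $(\log q)/t_i$. Finally, a minimum of maxima of independent exponential
variables is coherent.
\end{proof}

The last lemma concerns two stages separated by a buffer with $K\ge1$ places. For non-negative sequences $\tau$ and
$\sigma$ put $a_k=d_k=0$ for $k\le0$, and
\begin{equation}\label{e:rec}
a_k=\max(a_{k-1},d_{k-K})+\tau_k,\qquad d_k=\max(d_{k-1},a_k)+\sigma_k,\qquad k\ge1 .
\end{equation}

\begin{lem}\label{l:two}
Let $\tau$ and $\sigma$ be independent stationary mixing sequences with finite means.
\begin{itemize}
\item[(a)] $a_n/n$ and $d_n/n$ converge almost surely and in mean to a constant $\chi(\tau,\sigma)$. The almost sure limit is
not affected by changing finitely many terms.
\item[(b)] $\chi(\tau,\sigma)=\chi(\sigma,\tau)$.
\item[(c)] If $\tau=\hat\tau$ is the gap sequence of a flow of an ergodic monotone network, then
$\chi(\hat\tau,\sigma)\le\chi(\Ex,\sigma)$, with $\Ex$ as in Section~\ref{s:poisson}.
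\end{itemize}
\end{lem}

\begin{proof}
\textbf{(a)} The recursion is monotone and commutes with adding a constant to all initial values. Hence $d_{n+m}$ is at most
$d_n$ plus the value of $d_m$ for the sequences shifted by $n$. For the same reason, changing initial values or finitely many
terms changes $d_n$ by a bounded amount. Apply Kingman's subadditive ergodic theorem and note that $d_{n-K}\le a_n\le d_n$.

\textbf{(b)} The pair $(d_k,a_{k+K})$ satisfies \eqref{e:rec} with input $(\sigma_k,\tau_{k+K})$ and other initial values.

\textbf{(c)} Fix $\sigma$ and $n$. By (a) it suffices to check that the Lipschitz function $H(\tau_1,\dots,\tau_n)=d_n$ satisfies
the hypothesis of Proposition~\ref{p:replace}. Put $\sigma_i=0$ for $i\le0$, and
\[
u_k=\max(a_k,d_{k+1-K}),\qquad v_k=d_k-u_k,\qquad x_k=d_{k-1}-a_k,\qquad m_k=\sum_{i=k+2-K}^k\sigma_i .
\]
From \eqref{e:rec} we have $d_{k+1-K}+m_k\le d_k\le u_k+m_k$, and therefore $v_k=\min(d_k-a_k,m_k)$. Thus $v_0=0$ and
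\[
x_k=v_{k-1}-\tau_k,\qquad v_k=\min(x_k^++\sigma_k,\,m_k),\qquad d_k-d_{k-1}=\sigma_k+x_k^- .
\]
It follows that $d_n=d_{l-1}+\Gamma_l(x_l)$, where $\Gamma_n(x)=\sigma_n+x^-$ and
\[
\Gamma_l(x)=\sigma_l+x^-+\Gamma_{l+1}\big(\min(x^++\sigma_l,\,m_l)-\tau_{l+1}\big),\qquad l<n .
\]
The function $\Gamma_l$ does not depend on $\tau_1,\dots,\tau_l$. By backward induction it is convex with slopes in $[-1,0]$: on
$x\le0$ its slope is $-1$, and on $x\ge0$ it is a convex decreasing function of a concave function with slopes in $[0,1]$. Hence
$\partial d_n/\partial\tau_l=-\Gamma_l'(x_l-)$ is a decreasing function of $x_l$.

It remains to show that $-x_l$ is backward increasing. For $0\le k<l$ let $t_k=-(\tau_{k+1}+\dots+\tau_l)$ and $z_k=t_k+v_k$. Then
\[
z_0=t_0,\qquad z_k=\min\big(\max(z_{k-1},t_k)+\sigma_k,\ t_k+m_k\big),\qquad x_l=z_{l-1}.
\]
So $x_l$ is increasing in $t_0,\dots,t_{l-1}$, which are the negatives of the backward sums.
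\end{proof}

\end{document}
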